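\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[lined,boxed,ruled]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\HT}{\mathrm{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}

\title{Accelerated Dual Iterative Hard Thresholding:\\ From Exact Smoothing to Optimal Support Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual Iterative Hard Thresholding (DIHT) solves $k$-sparse $\ell_2$-regularized loss minimization in $\R^d$ to global optimality whenever the solution has a positive margin, with no Restricted Isometry Property (RIP) assumption. Its original analysis needs $\tilde O(\gamma^{-2})$ iterations to recover the support at relative margin $\gamma$, and $\tilde O(\epsilon^{-2})$ iterations to reach primal-dual gap $\epsilon$. Linear rates have since been proved for the associated convex relaxation, but with implicit constants. In this paper, we determine the first-order complexity of support recovery up to a factor $\sqrt{\ln(1+d/k)}$. We construct a smoothing of hard thresholding that leaves the dual solution unchanged. The resulting algorithm finds and certifies the optimal support in $O(\sqrt{\kappa\ln(1+d/k)/\gamma}\,\Lambda)$ iterations, where $\kappa$ is the $k$-restricted condition number and $\Lambda$ is a single logarithm. It then closes the gap at the margin-free rate $e^{-t/\sqrt{8\kappa}}$. Neither $\gamma$ nor $\kappa$ has to be known. Conversely, for large $k$, every randomized algorithm that accesses the data through matrix-vector products needs $\Omega(\sqrt{\kappa/\gamma}\,\Lambda)$ of them. For $2k\le d=O(k)$ the two bounds agree up to a constant factor.
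\end{abstract}

\subparagraph{Key words.} Sparse Learning, Hard Thresholding, Duality, Smoothing, Query Complexity.

\section{Introduction}

Many high-dimensional learning tasks ask for a linear predictor that uses few features. For samples $x_1,\dots,x_N\in\R^d$ with convex losses $l_1,\dots,l_N$, a standard formulation is
\begin{equation}\label{prob}
\min_{\|w\|_0\le k}P(w):=\frac1N\sum_{i=1}^N l_i(w^\top x_i)+\frac\lambda2\|w\|^2 ,
\end{equation}
where $\lambda>0$ and $1\le k<d$. This problem is NP-hard. Liu et al.~\cite{Liu17} showed that it can nevertheless be solved through its concave dual when a minimizer $\bar w$ has a positive \emph{margin}
\begin{equation}\label{margin}
\bar\epsilon:=\bar w_{\min}-\frac1\lambda\|\nabla P(\bar w)\|_\infty ,
\end{equation}
where $\bar w_{\min}$ is the smallest nonzero magnitude in $\bar w$. Their main theorem \cite[Theorem~4]{Liu17} concerns a dual super-gradient method, DIHT, and $1/\mu$-smooth losses. With other parameters fixed, DIHT reaches squared dual error $\epsilon$ in $\tilde O(\epsilon^{-1})$ iterations, recovers $\supp(\bar w)$ in $\tilde O(\bar\epsilon^{-2})$ iterations, and reaches primal-dual gap $\epsilon$ in $\tilde O(\bar\epsilon^{-2}+\epsilon^{-2})$ iterations.

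Restarted proximal methods are now known to converge linearly on the corresponding convex relaxation~\cite{LLS26}. That rate is expressed through error-bound constants which are shown to exist but are not given in terms of the margin. It therefore does not say how many passes over the data are needed to find the support. We answer this question with an algorithm and a lower bound.

\medskip
\noindent\textbf{Overview of our contribution.} Let $X=[x_1,\dots,x_N]$, and let $\sigma_{\max}(X,s)$ be the largest spectral norm of a submatrix formed by $s$ rows of $X$. Our bounds involve
\begin{equation}\label{params}
\gamma=\frac{\bar\epsilon}{\bar w_{\min}},\qquad
\kappa\ge\max\Big\{1,\frac{\sigma^2_{\max}(X,k)}{\lambda\mu N}\Big\},\qquad
\ell=\ln\Big(1+\frac dk\Big),\qquad
\Lambda=\ln\frac{4\kappa P(0)}{\lambda\bar\epsilon^2},
\end{equation}
where $\kappa$ is any number satisfying the inequality. The results are as follows.
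\begin{itemize}
\item Exact smoothing: we replace the non-smooth term of the dual by a function that is $7\ell/\delta$-smooth in the top-$k$ norm. The dual solution is unchanged once $\delta\le2\gamma$ (Theorem~\ref{thm:smooth}).
\item Dual optimization: our algorithm recovers and certifies the support in $O(\sqrt{\kappa\ell/\gamma}\,\Lambda)$ iterations, and reaches gap $\epsilon$ after $O(\sqrt\kappa\ln(\kappa P(0)/\epsilon))$ more (Theorem~\ref{thm:main}). The exponent of the margin thus drops from $2$ to $1/2$, and the margin does not multiply $\ln(1/\epsilon)$. We also treat problems without a margin, and block sampling (Theorems~\ref{thm:nomargin} and~\ref{thm:stoch}).
\item Lower bound: support recovery requires $\Omega(\sqrt{\kappa/\gamma}\,\Lambda)$ products with $X$ and $X^\top$, even for the squared loss and for randomized algorithms (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Notation.} Throughout, each $l_i$ is convex, nonnegative and $1/\mu$-smooth with $\mu>0$, its conjugate is $l_i^*$, and $P(0)>0$. The $j$-th largest magnitude among the entries of $v$ is $|v|_{(j)}$. The vector $\HT_F(v)$ agrees with $v$ on $F$ and vanishes elsewhere. We write $\HT_k(v)$ when $F$ indexes $k$ largest magnitudes, with ties broken arbitrarily. Primal and dual variables are linked by the maps
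\[
u(\alpha)=-\frac{X\alpha}{\lambda N},\qquad \nu(w)=[l_1'(w^\top x_1),\dots,l_N'(w^\top x_N)].
\]

\noindent\textbf{Organization.} After discussing earlier work in \S\ref{sec:related}, we construct the smoothing in \S\ref{sec:smooth}. The algorithms and their guarantees appear in \S\ref{sec:alg}, and the lower bound in \S\ref{sec:lower}. We conclude in \S\ref{sec:concl}. Appendix~\ref{app} contains the proofs.

\section{Related Work}\label{sec:related}

Primal hard thresholding methods are analyzed under RIP conditions~\cite{BD09} or with a relaxed sparsity level~\cite{JTK14,AS20}. The dual approach of~\cite{Liu17} needs neither. Its journal version~\cite{Yuan20} adds an approximate duality theory and further analysis of the super-gradient scheme; the rates quoted above are those of~\cite{Liu17}. Positivity of~\eqref{margin} is also the exactness condition for the Boolean relaxation of Pilanci et al.~\cite{PWE15}, which is equivalent to the perspective and $k$-support relaxations. Accelerated $O(1/t^2)$ methods for this relaxation go back to~\cite{AFS12}, and rounding in the inexact case is studied in~\cite{YL26}.

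The closest recent work is by Liu, Lodi and Shafiee~\cite{LLS26}. Their linear rate needs no margin, but rests on quadratic-growth constants over compact sets. In addition, the standard Euclidean analysis of proximal methods involves $\sigma_{\max}^2(X,d)$, which can be $d/k$ times larger than $\sigma^2_{\max}(X,k)$. Sparsity-adapted rates for convex problems, in terms of a given growth constant, are developed and reviewed in~\cite{Garber25}. Upper bounds on active-set identification times appear in~\cite{NSH19,DILY26}. We know of no earlier lower bound for~\eqref{prob} in terms of the margin.

Our upper bound builds on several known ideas. Smoothing and the gap-reduction form of acceleration are due to Nesterov~\cite{Nes05a,Nes05b}; see also~\cite{LZ18}. That a small regularization can leave a solution unchanged is the theme of exact regularization~\cite{FT07}. Norms defined by weighted sums of squares are studied in~\cite{MPS16}, and sparse differentiable top-$k$ operators based on power regularizers in~\cite{Sander23}. Our stopping test is akin to safe screening~\cite{AG20}. The new feature of our smoothing is that it is at once scale invariant, exact under a relative gap, and smooth in the top-$k$ norm.

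Our lower bound uses a chain of quadratics~\cite{Nes04}, random rotations~\cite{WS16}, and a change of measure for a planted vector, in the spirit of~\cite{SER18}. Sharp randomized bounds for linear systems were recently obtained in~\cite{DEM26,Shamir26}. Those arguments rotate the whole instance, which would destroy both sparsity and the margin.

\section{An Exact Smoothing Theory}\label{sec:smooth}

For a convex function $\psi:\R^d\to\R$, define
\[
D_\psi(\alpha)=-\frac1N\sum_{i=1}^Nl_i^*(\alpha_i)-\lambda\psi(u(\alpha)).
\]
This function is $\mu/N$-strongly concave. Its unique maximizer $\alpha_\psi$ is characterized by
\begin{equation}\label{opt}
\alpha_\psi=\nu(w)\quad\text{for some }w\in\partial\psi(u(\alpha_\psi)).
\end{equation}
Let $\phi_F(u)=\frac12\|\HT_F(u)\|^2$ and $\phi(u)=\max_{|F|=k}\phi_F(u)=\frac12\|\HT_k(u)\|^2$, so that $\HT_k(u)\in\partial\phi(u)$. The dual objective of~\cite{Liu17} is $D=D_\phi$. We write $\bar\alpha=\alpha_\phi$ and $\bar u=u(\bar\alpha)$.

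\begin{definition}[Margin Condition]
Problem~\eqref{prob} satisfies the margin condition if it has a minimizer $\bar w$ with $\|\bar w\|_0=k$ and $\bar\epsilon>0$.
\end{definition}

A minimizer with fewer than $k$ nonzero entries has $\nabla P(\bar w)=0$, so the first requirement only excludes problems whose constraint is inactive. Under the margin condition, $\bar w$ is unique, $0<\gamma\le1$, and (see Lemma~\ref{lem:saddle})
\begin{equation}\label{saddle}
\bar\alpha=\nu(\bar w),\quad \bar w=\HT_k(\bar u),\quad P(\bar w)=D(\bar\alpha),\quad |\bar u|_{(k+1)}=(1-\gamma)|\bar u|_{(k)}.
\end{equation}

Observe that $2\phi(u)$ is the maximum of $\sum_jz_ju_j^2$ over $z\in[0,1]^d$ with $\sum_jz_j\le k$. We curve this budget constraint while keeping its Boolean points.

\begin{definition}[Smoothed Top-$k$ Function]
For $\delta\in(0,1/2]$, let $\tau=k/d$, $p=\ell/\delta$ and $I=\int_0^1(\zeta+\tau)^{1/p}d\zeta$. Set
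\[
c(z)=\frac1I\int_0^z(\zeta+\tau)^{1/p}d\zeta,\qquad
\phi_\delta(u)=\frac12\max\Big\{\sum_{j}z_ju_j^2:\ z\in[0,1]^d,\ \sum_jc(z_j)\le k\Big\}.
\]
\end{definition}

\begin{theorem}[Exact Smoothing Theorem]\label{thm:smooth}
The function $\phi_\delta$ is convex and differentiable. For all $u,v\in\R^d$:
\begin{itemize}
\item[(a)] $\phi(u)\le\phi_\delta(u)\le e^\delta\phi(u)$;
\item[(b)] $\phi_\delta(u+v)\le\phi_\delta(u)+\langle\nabla\phi_\delta(u),v\rangle+\frac{7\ell}{2\delta}\|\HT_k(v)\|^2$;
\item[(c)] if $|u|_{(k+1)}\le(1-\delta/2)|u|_{(k)}$, then $\phi_\delta(u)=\phi(u)$ and $\nabla\phi_\delta(u)=\HT_k(u)$;
\item[(d)] $\|\nabla\phi_\delta(u)-\HT_k(u)\|_1\le3k|u|_{(k)}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:smooth}.
\end{proof}

Abbreviate $D_\delta=D_{\phi_\delta}$ and $\alpha_\delta=\alpha_{\phi_\delta}$. Under the margin condition, part~(c), \eqref{opt} and~\eqref{saddle} give
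\begin{equation}\label{exact}
\alpha_\delta=\bar\alpha\quad\text{and}\quad D_\delta(\bar\alpha)=D(\bar\alpha)\qquad\text{whenever }\delta\le2\gamma .
\end{equation}
The smoothing level therefore need not shrink with the target accuracy.

\begin{remark}
The gradient is cheap to compute. It equals $u$ if $\|u\|_0\le k$. Otherwise the proof shows that its entries are $z_\theta(u_j)u_j$, where
\begin{equation}\label{weights}
z_\theta(x)=\min\big\{1,\max\{0,(x^2/\theta)^p-\tau\}\big\}\quad\text{and $\theta>0$ solves}\quad\sum_jc(z_\theta(u_j))=k .
\end{equation}
The last sum is monotone in $\theta$ and has the form $C_1+C_2\theta^{-p-1}$ between at most $2d$ breakpoints. So $\phi_\delta$ and $\nabla\phi_\delta$ cost $O(d\log d)$ arithmetic operations and real powers.
\end{remark}

\section{Accelerated Dual Iterative Hard Thresholding}\label{sec:alg}

\subsection{Algorithm}

Algorithm~\ref{alg:inner} maximizes $D_\psi$ for a smooth $\psi$. It maintains a bound $E$ on the dual suboptimality and a bound $r$ on $\|u(\alpha)-u(\alpha_\psi)\|_\infty$. The latter uses any positive number $\kappa_1$ with $\sigma_{\max}^2(X,1)/(\lambda\mu N)\le\kappa_1\le\kappa$. The lower endpoint only requires the largest row norm of $X$.

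Since $u(\cdot)$ is linear, an iteration needs one product with $X^\top$, one with $X$, and $O(N+d\log d)$ further operations. The conjugates $l_i^*$ are never evaluated.

\begin{algorithm}[ht]
\caption{Accelerated ascent on $D_\psi$}\label{alg:inner}
\textbf{Initialization} $\alpha=0$, $\omega=0$, $E=P(0)$, $\eta=1/2$.\\
\For{$t=1,2,\dots$}{
(\textbf{S1}) Extrapolation: $\beta=(1-\eta)\alpha+\eta\nu(\omega)$ and $v=\nabla\psi(u(\beta))$.

(\textbf{S2}) Trial step: $\omega^+=(1-\eta)\omega+\eta v$ and $\alpha^+=(1-\eta)\alpha+\eta\nu(\omega^+)$.

(\textbf{S3}) Step-size test: if
\begin{equation}\label{test}
\psi(u(\alpha^+))\le\psi(u(\beta))+\langle v,u(\alpha^+-\beta)\rangle+\frac{(1-\eta)\mu}{2\lambda N}\|\nu(\omega^+)-\nu(\omega)\|^2,
\end{equation}
replace $(\alpha,\omega,E)$ by $(\alpha^+,\omega^+,(1-\eta)E)$. Otherwise halve $\eta$.

(\textbf{S4}) Hard thresholding: $w=\HT_k(u(\alpha))$ and $r=\sqrt{2\kappa_1E/\lambda}$.
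}
\end{algorithm}

Algorithm~\ref{alg:outer}, which we call ADIHT, halves $\delta$ until it can prove that the smoothing is exact. It then fixes the support. Each call to Algorithm~\ref{alg:inner} starts from its initialization.

\begin{algorithm}[ht]
\caption{Accelerated Dual Iterative Hard Thresholding (ADIHT)}\label{alg:outer}
\For{$\delta=1/2,\,1/4,\,1/8,\dots$}{
Run Algorithm~\ref{alg:inner} with $\psi=\phi_\delta$ until $r<\frac\delta4|u(\alpha)|_{(k)}$.

If $|u(\alpha)|_{(k+1)}\le(1-\delta)|u(\alpha)|_{(k)}$, set $F=\supp(w)$ and exit the loop.
}
Run Algorithm~\ref{alg:inner} with $\psi=\phi_F$.
\end{algorithm}

\subsection{Convergence analysis}

Let $(w^{(t)},\alpha^{(t)})$ be the pair held after $t$ iterations in total, counting all calls and all rejected steps. Let $\epsilon_{PD}^{(t)}=P(w^{(t)})-D(\alpha^{(t)})$. Our main result uses the parameters in~\eqref{params}.

\begin{theorem}\label{thm:main}
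ADIHT has the following properties, where $C$ is an absolute constant.
\begin{itemize}
\item[(a)] \textbf{Certification:} If the loop exits, then the margin condition holds and $F$ is the support of the unique global minimizer of~\eqref{prob}.
\item[(b)] \textbf{Support recovery:} Under the margin condition, there is
\[
t_0\le C\sqrt{\frac{\kappa\ell}{\gamma}}\;\Lambda
\]
such that the loop exits within $t_0$ iterations and $\supp(w^{(t)})=\supp(\bar w)$ for all $t\ge t_0$.
\item[(c)] \textbf{Estimation error and primal-dual gap:} Under the margin condition, for $t\ge t_0$ and $E_t=2P(0)e^{-(t-t_0)/\sqrt{8\kappa}}$,
\[
\|\alpha^{(t)}-\bar\alpha\|^2\le\frac{2N}\mu E_t,\qquad
\|w^{(t)}-\bar w\|^2\le\frac{2\kappa}\lambda E_t,\qquad
\epsilon_{PD}^{(t)}\le3\kappa^2E_t .
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
As in \cite[Theorem~4]{Liu17}, there is no RIP condition and the sparsity level is not relaxed. Unlike that theorem, Theorem~\ref{thm:main} needs no bound on the dual domain or on the derivatives of $l_i^*$. It therefore applies directly to the squared and logistic losses.
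\end{remark}

Without any margin, the smoothing reduces the iteration count for dual estimation from $\tilde O(\epsilon^{-1})$ to $\tilde O(\epsilon^{-1/2})$. This exponent is standard for accelerated methods. The point of the next theorem is that only the restricted constant $\kappa$ appears.

\begin{theorem}\label{thm:nomargin}
Let $0<\epsilon\le P(0)$ and $\delta=\epsilon/(4P(0))$. Algorithm~\ref{alg:inner} with $\psi=\phi_\delta$ satisfies
\[
\frac\mu{2N}\|\alpha^{(t)}-\bar\alpha\|^2\le D(\bar\alpha)-D(\alpha^{(t)})\le\epsilon
\quad\text{for}\quad t\ge15\sqrt{\frac{\kappa\ell P(0)}\epsilon}\,\ln\frac{4P(0)}\epsilon .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nomargin}.
\end{proof}

Exact smoothing also makes coordinate methods applicable. Partition the samples into $m$ blocks with data matrices $X^{(1)},\dots,X^{(m)}$, and let $\kappa_B\ge\max_i\sigma_{\max}^2(X^{(i)},k)/(\lambda\mu N)$. We apply the accelerated proximal coordinate gradient method (APCG) of~\cite{LLX15} to $-D_\delta$, starting at $0$, and set $w^{(t)}=\HT_k(u(\alpha^{(t)}))$. Each iteration reads one block. This variant needs $\kappa_B$, a lower bound on $\gamma$, and the proximal maps of the $l_i^*$.

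\begin{theorem}\label{thm:stoch}
Assume the margin condition. Let $0<\delta\le\min\{1/2,2\gamma\}$, $\epsilon>0$, $\xi\in(0,1)$ and $E_*=\min\{\epsilon/(3\kappa^2),\lambda\bar\epsilon^2/(9\kappa)\}$. For each
\[
t\ge m\sqrt{1+\frac{7\kappa_B\ell}\delta}\;\ln\frac{2P(0)}{\xi E_*},
\]
we have $\supp(w^{(t)})=\supp(\bar w)$ and $\epsilon_{PD}^{(t)}\le\epsilon$ with probability at least $1-\xi$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stoch}.
\end{proof}

\begin{remark}
For $m=N$, $\|x_i\|\le1$ and $\delta=\gamma/2$, the factor before the logarithm is $O(N+\sqrt{N\ell/(\lambda\mu\gamma)})$. The bound for stochastic DIHT \cite[Theorem~5]{Liu17} grows like $\xi^{-2}\epsilon^{-2}$.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}

A \emph{query} sends a pair $(w,\alpha)\in\R^d\times\R^N$ and receives $(X^\top w,X\alpha)$ exactly. An algorithm knows all problem data except $X$. It may choose queries adaptively and at random, and may do any measurable computation between them. This model contains IHT, DIHT, proximal gradient methods for the relaxation, and ADIHT with $\kappa_1=\kappa$.

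\begin{theorem}[Support Recovery Lower Bound]\label{thm:lower}
There are absolute constants $c_0,k_0>0$ with the following property. Let $k\ge k_0$, $d\ge2k$, $\kappa\ge2$ and $\gamma_0\in(0,1/4]$ satisfy $200\le\kappa/\gamma_0\le k^{1/10}$. Then there are $N$, $\lambda$, fixed squared losses with $\mu=1$, and a random matrix $X\in\R^{d\times N}$ such that:
\begin{itemize}
\item[(a)] almost surely, $\|x_i\|\le1$ for all $i$, $\sigma_{\max}^2(X,d)\le\kappa\lambda\mu N$, and the margin condition holds with $\gamma_0\le\gamma\le3\gamma_0$ and $\Lambda\le2\ln k$;
\item[(b)] every algorithm making at most $c_0\sqrt{\kappa/\gamma_0}\,\ln k$ queries outputs $\supp(\bar w)$ with probability at most $1/k$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Thus, when $d=O(k)$, the query complexity of the class in~(a) is $\Theta(\sqrt{\kappa/\gamma}\ln k)$, and ADIHT attains it. Some lower bound on the dimension is unavoidable, because $d$ queries reveal $X$.

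\begin{remark}
At margin zero, finding an optimal support is NP-hard even if strong duality is promised. Given a \textsc{Partition} instance $a\in\mathbb Z^k$, let $w=(w^+,w^-)\in\R^{2k}$ and
\[
P(w)=\tfrac12\|w^++w^--2\cdot\one\|^2+\tfrac12\langle a,w^+-w^-\rangle^2+\tfrac12\|w\|^2 .
\]
Apart from the middle term, a pair $(w_j^+,w_j^-)$ with $0$, $1$ or $2$ nonzero entries costs at least $2$, $1$ or $2/3$, respectively. If $\|w\|_0\le k$, there are at least as many pairs of the first kind as of the third. So $P(w)\ge k$, with equality exactly when $w^\pm=(\one\pm s)/2$ for a sign vector $s\perp a$. At such a point $u(\nu(w))=\one$, so the duality gap and the margin both vanish.
\end{remark}

\section{Conclusion}\label{sec:concl}

Under the condition that makes DIHT exact, the optimal support can be found and certified in $O(\sqrt{\kappa\ell/\gamma}\,\Lambda)$ passes over the data. The remaining error then decays at the accelerated rate for a known support. In the range of Theorem~\ref{thm:lower}, no matrix-vector algorithm improves the first bound by more than a factor $O(\sqrt\ell)$. We leave open whether this factor is needed when $d\gg k$, and what the optimal rate is for non-smooth losses.

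\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}
The function $\phi_\delta$ is a maximum of convex quadratics, so it is convex. We will use $(1+\tau)^{1/p}=e^\delta\tau^{1/p}$ and $p\ge2\ln2>1$.

\medskip\noindent\textbf{Part (a):} Since $c(0)=0$ and $c(1)=1$, indicators of $k$-sets are feasible. Hence $\phi\le\phi_\delta$. The derivative $c'$ is increasing with $c'(1)=e^\delta c'(0)$ and $c'(1)\ge1$, so $c(z)\ge e^{-\delta}z$. For feasible $z$, the vector $e^{-\delta}z$ therefore lies in $[0,1]^d$ and has sum at most $k$. This gives
\begin{equation}\label{budget}
\sum_jz_jv_j^2\le e^\delta\|\HT_k(v)\|^2\qquad\text{for all }v,
\end{equation}
which is the upper bound.

\medskip\noindent\textbf{Part (b):} We first show that, for all $u$ and $v$,
\begin{equation}\label{second}
\limsup_{t\to0}\frac{\phi_\delta(u+tv)+\phi_\delta(u-tv)-2\phi_\delta(u)}{t^2}\le7p\|\HT_k(v)\|^2 .
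\end{equation}
Suppose $S=\supp(u)$ has at most $k$ elements. Then $\phi_\delta(u)=\frac12\|u\|^2$ and
\[
\phi_\delta(u\pm tv)\le\tfrac12\|u\pm t\HT_S(v)\|^2+t^2\phi_\delta(v).
\]
So the quotient in~\eqref{second} is at most $(1+e^\delta)\|\HT_k(v)\|^2$, which suffices.

Suppose now that $\|u\|_0>k$. As $\theta$ goes from $0$ to $\infty$, the sum in~\eqref{weights} moves continuously from $\|u\|_0$ to $0$. So a solution $\theta$ exists. Fix one and put
\[
h(x)=\tfrac12\max_{z\in[0,1]}\{zx^2-\theta Ic(z)\}.
\]
The expression in braces is strictly concave in $z$, with derivative $x^2-\theta(z+\tau)^{1/p}$. Its maximizer is therefore $z_\theta(x)$. For every $y\in\R^d$,
\[
\phi_\delta(y)\le\tfrac12\theta Ik+\sum_jh(y_j).
\]
Equality holds at $y=u$, where the feasible weights $z_j=z_\theta(u_j)$ attain the right-hand side.

The derivative $h'(x)=xz_\theta(x)$ is locally Lipschitz. Almost everywhere, $xz_\theta'(x)$ equals $0$ or $2p(z_\theta(x)+\tau)$, and so $h''(x)\le(1+2p)z_\theta(x)+2p\tau$. This bound is continuous in $x$. Hence the left-hand side of~\eqref{second} is at most
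\[
\sum_j\big((1+2p)z_j+2p\tau\big)v_j^2\le\big((1+2p)e^{1/2}+2p\big)\|\HT_k(v)\|^2\le7p\|\HT_k(v)\|^2 .
\]
Here we used~\eqref{budget}, $\tau\|v\|^2\le\|\HT_k(v)\|^2$ and $p>1$. This proves~\eqref{second}.

It follows that $G(t)=\phi_\delta(u+tv)-\frac{7p}2t^2\|\HT_k(v)\|^2$ is concave. Indeed, suppose $G$ falls below its chord somewhere on $[t_1,t_2]$. For small $\varepsilon>0$, the function $G-\text{chord}+\varepsilon(t-t_1)(t_2-t)$ then has an interior minimum. Its second difference quotients there are nonnegative, whereas~\eqref{second} makes their upper limit at most $-2\varepsilon$.

Along every line, $\phi_\delta$ is thus both convex and the sum of a concave function and a quadratic. So it is differentiable along every line, and by convexity it is differentiable. The inequality $G(1)\le G(0)+G'(0)$ is~(b).

If $z$ is optimal at $u$, then $y\mapsto\frac12\sum_jz_jy_j^2$ touches $\phi_\delta$ from below at $u$. Hence $\nabla\phi_\delta(u)=(z_ju_j)_j$. For $\|u\|_0\le k$ this equals $u$, and (c) and~(d) are immediate. Assume $\|u\|_0>k$ from now on. Let $a=|u|_{(k)}$ and $F=\supp(\HT_k(u))$.

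\medskip\noindent\textbf{Part (c):} Choose $\theta$ with $(a^2/\theta)^p=1+\tau$. For $j\notin F$ we have $u_j^2\le e^{-\delta}a^2$, so $(u_j^2/\theta)^p\le\tau$. Thus $(z_\theta(u_j))_j$ is the indicator of $F$. This $\theta$ solves~\eqref{weights}, so the indicator is optimal.

\medskip\noindent\textbf{Part (d):} The entries outside $F$ contribute at most $a\sum_jz_j\le e^\delta ka$. If $z_j<1$ for some $j\in F$, then~\eqref{weights} forces $z_i>0$ for some $i\notin F$. In that case
\[
u_j^2<\theta(1+\tau)^{1/p}=e^\delta\theta\tau^{1/p}<e^\delta u_i^2\le e^\delta a^2 .
\]
So the entries in $F$ contribute at most $e^{\delta/2}ka$. Finally, $e^{1/2}+e^{1/4}<3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The definitions of $\kappa$ and $\kappa_1$ give
\begin{equation}\label{norms}
\|\HT_k(u(\alpha))\|^2\le\frac{\kappa\mu}{\lambda N}\|\alpha\|^2,\qquad
\|u(\alpha)\|_\infty^2\le\frac{\kappa_1\mu}{\lambda N}\|\alpha\|^2 .
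\end{equation}
We also use that $v\mapsto|v|_{(j)}$ is $1$-Lipschitz for $\|\cdot\|_\infty$. The proof rests on four lemmas. The first restates the sparse strong duality of~\cite{Liu17,PWE15} in the form we need.

\begin{lemma}\label{lem:saddle}
Let $w\in\R^d$ and $u=u(\nu(w))$. Then $w$ is a minimizer of~\eqref{prob} with $k$ nonzero entries and positive margin if and only if $w=\HT_k(u)$ and $|u|_{(k)}>|u|_{(k+1)}$. In that case $w$ is the unique minimizer and~\eqref{saddle} holds.
\end{lemma}
\begin{proof}
We have $u=w-\nabla P(w)/\lambda$. So the second condition says that $\|w\|_0=k$, that $\nabla P(w)$ vanishes on $\supp(w)$, and that the margin is positive. The margin then equals $|u|_{(k)}-|u|_{(k+1)}$. The gradient at a minimizer vanishes on its support, which proves ``only if''.

Conversely, let $\alpha=\nu(w)$. Then $\alpha=\bar\alpha$ by~\eqref{opt}. For every $k$-sparse $w'$, the Fenchel--Young inequality gives
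\[
P(w')\ge-\frac1N\sum_il_i^*(\alpha_i)+\frac\lambda2\big(\|w'-u\|^2-\|u\|^2\big)\ge D(\alpha).
\]
Both inequalities are equalities at $w'=w$, and the second is strict for $w'\neq w$.
\end{proof}

The next lemma is a form of the standard analysis of acceleration~\cite{Nes05b,LZ18}.

\begin{lemma}\label{lem:acc}
Let $\psi$ be convex and differentiable with $\psi\ge\psi(0)=0$. Suppose that $S\ge1$ and $\psi(u+v)\le\psi(u)+\langle\nabla\psi(u),v\rangle+\frac S2\|\HT_k(v)\|^2$ for all $u,v$. After $t$ iterations of Algorithm~\ref{alg:inner},
\[
\frac\mu{2N}\|\alpha-\alpha_\psi\|^2\le D_\psi(\alpha_\psi)-D_\psi(\alpha)\le E\le2P(0)e^{-t/\sqrt{8S\kappa}},
\]
and $\|u(\alpha)-u(\alpha_\psi)\|_\infty\le r$.
\end{lemma}
\begin{proof}
Let $f(w)=\frac1{\lambda N}\sum_il_i(w^\top x_i)$ and $g(\alpha)=\frac1{\lambda N}\sum_il_i^*(\alpha_i)$. Strong convexity of $l_i^*$ gives, for all $w$ and $\alpha$,
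\begin{equation}\label{fy}
f(w)\ge-\langle w,u(\alpha)\rangle-g(\alpha)+\frac\mu{2\lambda N}\|\alpha-\nu(w)\|^2,
\end{equation}
with equality at $\alpha=\nu(w)$. Define
\[
G(\omega,\alpha)=f(\omega)+\psi^*(\omega)+g(\alpha)+\psi(u(\alpha)).
\]
By~\eqref{fy}, $D_\psi(\alpha_\psi)\le\lambda(f(\omega)+\psi^*(\omega))$. Hence $D_\psi(\alpha_\psi)-D_\psi(\alpha)\le\lambda G(\omega,\alpha)$. Initially $\lambda G\le P(0)$, because $\psi^*(0)=\psi(0)=0$ and $g(0)\le0$.

Consider an accepted step. Put $\nu^+=\nu(\omega^+)$, and let $Q$ be the last term of~\eqref{test}. Then
\begin{align*}
\psi^*(\omega^+)&\le(1-\eta)\psi^*(\omega)+\eta\psi^*(v),\\
g(\alpha^+)&\le(1-\eta)g(\alpha)+\eta g(\nu^+),\\
\psi(u(\alpha^+))&\le(1-\eta)\psi(u(\alpha))+\eta\big(\langle v,u(\nu^+)\rangle-\psi^*(v)\big)+Q,\\
f(\omega^+)&\le(1-\eta)f(\omega)-\eta\big(\langle v,u(\nu^+)\rangle+g(\nu^+)\big)-Q .
\end{align*}
The first two lines follow from convexity. For the third, the right-hand side of~\eqref{test} equals $\langle v,u(\alpha^+)\rangle-\psi^*(v)+Q$, and $\langle v,u(\alpha)\rangle-\psi^*(v)\le\psi(u(\alpha))$. For the fourth, expand $f(\omega^+)=-\langle\omega^+,u(\nu^+)\rangle-g(\nu^+)$ and apply~\eqref{fy} at $(\omega,\nu^+)$. Adding the four lines gives $G(\omega^+,\alpha^+)\le(1-\eta)G(\omega,\alpha)$. So $\lambda G\le E$ at all times.

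Since $\alpha^+-\beta=\eta(\nu^+-\nu(\omega))$, \eqref{norms} shows that~\eqref{test} holds whenever $S\kappa\eta^2\le1/2$. Thus $\eta\ge(8S\kappa)^{-1/2}$ throughout, and at most $\log_2\sqrt{2S\kappa}\le\sqrt{2S\kappa}$ steps are rejected. Therefore $E\le P(0)e^{1/2-t/\sqrt{8S\kappa}}$. The remaining claims follow from strong concavity and~\eqref{norms}.
\end{proof}

The third lemma ensures that calls with too large a value of $\delta$ also stop quickly.

\begin{lemma}\label{lem:level}
Under the margin condition, $|u(\alpha_\delta)|_{(k)}\ge\bar w_{\min}/(4\kappa k)$ for every $\delta\in(0,1/2]$.
\end{lemma}
\begin{proof}
Let $u=u(\alpha_\delta)$, $a=|u|_{(k)}$ and $w=\nabla\phi_\delta(u)$. Then $\alpha_\delta=\nu(w)$ and $\bar\alpha=\nu(\bar w)$. By~\eqref{norms} and co-coercivity of the $l_i'$,
\[
\frac1\kappa\|\bar u-u\|_\infty^2\le\frac\mu{\lambda N}\|\alpha_\delta-\bar\alpha\|^2\le\langle w-\bar w,\bar u-u\rangle .
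\]
Monotonicity of $\partial\phi$ gives $\langle\HT_k(u)-\bar w,\bar u-u\rangle\le0$. By Theorem~\ref{thm:smooth}(d), the right-hand side above is therefore at most
\[
\langle w-\HT_k(u),\bar u-u\rangle\le3ka\|\bar u-u\|_\infty .
\]
Hence $\bar w_{\min}\le a+\|\bar u-u\|_\infty\le(1+3\kappa k)a\le4\kappa ka$.
\end{proof}

\begin{lemma}\label{lem:primal}
Assume the margin condition and $\frac\mu{2N}\|\alpha-\bar\alpha\|^2\le E<\lambda\bar\epsilon^2/(8\kappa)$. Then $w=\HT_k(u(\alpha))$ satisfies $\supp(w)=\supp(\bar w)$, $\|w-\bar w\|^2\le2\kappa E/\lambda$ and $P(w)-P(\bar w)\le2\kappa^2E$.
\end{lemma}
\begin{proof}
By~\eqref{norms}, $\|\HT_k(u(\alpha)-\bar u)\|^2\le2\kappa E/\lambda<\bar\epsilon^2/4$. Since $|\bar u|_{(k)}-|\bar u|_{(k+1)}=\bar\epsilon$, the first two claims follow. On vectors supported in $\supp(\bar w)$, the function $P$ is $\lambda(1+\kappa)$-smooth and is minimized at $\bar w$. This gives the third claim.
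\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:acc} applies to $\phi_\delta$ with $S=7\ell/\delta$, and to $\phi_F$ with $S=1$. In the call with parameter $\delta$, let $a,b$ be the $k$-th and $(k+1)$-th largest magnitudes of $u(\alpha)$. Let $a_\delta,b_\delta$ be those of $u(\alpha_\delta)$. Then $|a-a_\delta|\le r$ and $|b-b_\delta|\le r$.

\medskip\noindent\textbf{Part (a):} At exit, $r<\delta a/4$ and $b\le(1-\delta)a$. So $a-b>2r$, which shows that $a_\delta>b_\delta$ and that $F$ indexes the $k$ largest magnitudes of $u(\alpha_\delta)$. Moreover,
\[
b_\delta\le(1-3\delta/4)a\le(1-\delta/2)(1-\delta/4)a\le(1-\delta/2)a_\delta .
\]
Theorem~\ref{thm:smooth}(c) and~\eqref{opt} give $\alpha_\delta=\nu(\HT_k(u(\alpha_\delta)))$. Now apply Lemma~\ref{lem:saddle} to $\HT_k(u(\alpha_\delta))$.

\medskip\noindent\textbf{Part (b):} If $\delta\le\gamma/2$, then $b_\delta=(1-\gamma)a_\delta$ by~\eqref{saddle} and~\eqref{exact}. When that call stops,
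\[
b\le(1-\gamma)a+2r\le(1-\gamma+\delta/2)a\le(1-\delta)a,
\]
and the loop exits. Hence every value of $\delta$ that is used satisfies $\delta\ge\gamma/4$.

A call stops no later than when $r\le\delta a_\delta/5$, since then $\delta a/4\ge\delta(a_\delta-r)/4>r$. By Lemma~\ref{lem:level}, it suffices that $r\le\bar\epsilon/(80\kappa k)$. After $t$ iterations of the call, Lemma~\ref{lem:acc} gives
\[
r^2\le2\kappa E/\lambda\le\bar\epsilon^2\exp\big(\Lambda-t/\sqrt{56\kappa\ell/\delta}\big).
\]
Also $\frac\lambda2k\bar\epsilon^2\le P(\bar w)\le P(0)$, so $e^\Lambda\ge2\kappa k\ge2$. The call therefore lasts at most $\lceil\sqrt{56\kappa\ell/\delta}\,(3\Lambda+8)\rceil$ iterations. Summing over dyadic $\delta\ge\gamma/4$ gives $O(\sqrt{\kappa\ell/\gamma}\,\Lambda)$.

By part~(a), the last call has $F=\supp(\bar w)$. Thus $\nabla\phi_F(\bar u)=\bar w$, and $\alpha_{\phi_F}=\bar\alpha$ by~\eqref{opt}. Let $t_0$ be the time at which this call completes $\lceil\sqrt{8\kappa}(\Lambda+2)\rceil$ iterations. From then on $E<\lambda\bar\epsilon^2/(8\kappa)$, and Lemma~\ref{lem:primal} gives the support.

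\medskip\noindent\textbf{Part (c):} For $t\ge t_0$ we have $E\le E_t$. The two estimation bounds follow from Lemmas~\ref{lem:acc} and~\ref{lem:primal}. Since $\supp(w^{(t)})=F$, the functions $D$ and $D_{\phi_F}$ agree at $\alpha^{(t)}$ as well as at $\bar\alpha$. Hence
\[
\epsilon_{PD}^{(t)}=P(w^{(t)})-P(\bar w)+D(\bar\alpha)-D(\alpha^{(t)})\le2\kappa^2E+E\le3\kappa^2E_t .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nomargin}}\label{app:nomargin}

\begin{proof}
We have $-l_i^*\le l_i(0)$ and $D(\bar\alpha)\ge D(0)\ge0$. So $\lambda\phi(\bar u)\le P(0)$. Theorem~\ref{thm:smooth}(a) and Lemma~\ref{lem:acc} give
\[
D(\alpha^{(t)})\ge D_\delta(\alpha^{(t)})\ge D_\delta(\bar\alpha)-E\ge D(\bar\alpha)-(e^\delta-1)P(0)-2P(0)e^{-t/\sqrt{56\kappa\ell/\delta}} .
\]
Each subtracted term is at most $\epsilon/2$, because $e^\delta-1\le2\delta$ and $\sqrt{224}<15$. Strong concavity gives the distance bound.
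\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

\begin{proof}
We use the following case of \cite[Theorem~1]{LLX15}. Let $\Phi=f+\Psi$, where $\Psi$ is closed, convex and separable over $m$ blocks. Suppose that each block gradient of $f$ is $L$-Lipschitz in its own block, and that $f$ is $qL$-strongly convex with $0<q\le1$. Then APCG satisfies
\[
\mathbb E\,\Phi(\alpha^{(t)})-\Phi(\alpha^*)\le\Big(1-\frac{\sqrt q}m\Big)^t\Big(\Phi(\alpha^{(0)})-\Phi(\alpha^*)+\frac{qL}2\|\alpha^{(0)}-\alpha^*\|^2\Big),
\]
where $\alpha^*$ is the minimizer.

Take $f(\alpha)=\lambda\phi_\delta(u(\alpha))+\frac\mu{2N}\|\alpha\|^2$ and $\Psi(\alpha)=\frac1N\sum_i(l_i^*(\alpha_i)-\frac\mu2\alpha_i^2)$, so that $\Phi=-D_\delta$. By Theorem~\ref{thm:smooth}(b), we may take $L=\frac\mu N(1+7\kappa_B\ell/\delta)$ and $qL=\mu/N$. By~\eqref{exact}, $\alpha^*=\bar\alpha$. The last bracket is at most $2(D(\bar\alpha)-D(0))\le2P(0)$.

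Markov's inequality now shows that, with probability at least $1-\xi$,
\[
\frac\mu{2N}\|\alpha^{(t)}-\bar\alpha\|^2\le D(\bar\alpha)-D(\alpha^{(t)})\le D_\delta(\bar\alpha)-D_\delta(\alpha^{(t)})\le E_* .
\]
On this event, Lemma~\ref{lem:primal} gives the support and $\epsilon_{PD}^{(t)}\le3\kappa^2E_*\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Auxiliary symbols in this subsection are local to it, and $k$ exceeds a sufficiently large absolute constant. We take $d=2k$; for larger $d$, append zero rows to $X$. Put
\[
K=\frac\kappa{12},\quad n=\lfloor\sqrt k\rfloor,\quad b=\Big\lfloor\frac14\sqrt{K/\gamma_0}\Big\rfloor\ge1,\quad J=\Big\lfloor\frac14\log_2k\Big\rfloor,\quad m=bJ,\quad\varrho=\frac1k .
\]
For orthogonal $n\times n$ matrices $O_2,\dots,O_m$, define $q_1=\one$ and $q_i=O_iq_{i-1}$. Call the tuple \emph{admissible} if each $q_i$ is within distance $2\varrho$ of some $s_i\in\{\pm1\}^n$. Such an $s_i$ is unique. A \emph{round} consists of one product with each $O_i$ and one with each $O_i^\top$, all the vectors being chosen at the start of the round.

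The first lemma encodes $s_m$ in the optimal support. The second shows that $m-2$ rounds do not suffice to find $s_m$.

\begin{lemma}\label{lem:instance}
Each admissible tuple defines an instance satisfying Theorem~\ref{thm:lower}(a), in which only $X$ depends on the tuple. One round suffices to answer a query, and $s_m$ can be read off from $\supp(\bar w)$.
\end{lemma}
\begin{proof}
\textbf{Weights.} Let $r_i=2^{J-\lceil i/b\rceil}$ for $1\le i\le m+1$. Define $a_{m+1}=0$ and
\begin{equation}\label{riccati}
a_i=\frac{\gamma_0}K+\frac{r_{i+1}}{r_i}a_{i+1}(1+a_{i+1}),\qquad i=m,\dots,1 .
\end{equation}
We claim that $0\le a_i\le1/(4b)$, by downward induction. Note that $\gamma_0/K\le1/(16b^2)$. If $b$ divides $i$, the ratio in~\eqref{riccati} is $1/2$, so $a_i\le1/(8b)+1/(8b^2)$. Each of the next $b-1$ steps adds at most $1/(8b^2)$. This proves the claim.

\smallskip\noindent\textbf{A chain.} We have $n\sum_{i\le m}r_i\le nb2^J\le k^{1/2+1/20+1/4}\le k$. Split $v\in\R^k$ into $m$ groups and a remainder $v_0$. Group $i$ consists of $r_i$ blocks in $\R^n$, with average $\bar v_i$. Define a matrix $B$ and a vector $y'$ by
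\begin{align*}
(Bv)_0&=v_0,& y'_0&=(1+\gamma_0)\one,\\
(Bv)_1&=\sqrt{Kr_1}\,\bar v_1,& y'_1&=\sqrt{Kr_1}(1+a_1)\one,\\
(Bv)_i&=\sqrt{Kr_i}\big(\bar v_i-(1+a_i)O_i\bar v_{i-1}\big),& y'_i&=0\qquad(2\le i\le m).
\end{align*}
We have $\|v_0\|^2+\sum_ir_i\|\bar v_i\|^2\le\|v\|^2$, $r_i\le r_{i-1}$ and $a_i\le1/4$. Hence $\|B\|^2\le\max\{1,81K/16\}\le\kappa/2$.

Let $v^\circ$ have remainder $\one$ and all blocks of group $i$ equal to $q_i$. Define $s\in\{\pm1\}^k$ in the same way from the $s_i$. Then $(y'-Bv^\circ)_i=\sqrt{Kr_i}\,a_iq_i$ for $i\ge1$. By~\eqref{riccati}, every block of $B^\top(y'-Bv^\circ)$ in group $i$ equals
\[
K\Big(a_i-\frac{r_{i+1}}{r_i}a_{i+1}(1+a_{i+1})\Big)q_i=\gamma_0q_i .
\]
The remainder equals $\gamma_0\one$. So $B^\top(y'-Bv^\circ)=\gamma_0v^\circ$, and therefore
\begin{equation}\label{resid}
B^\top(y'-Bs)=\gamma_0s+\Delta,\qquad\Delta=(B^\top B+\gamma_0I_k)(v^\circ-s).
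\end{equation}
Here $\|\Delta\|\le2\kappa\varrho\sqrt k\le\gamma_0/(8\kappa)$, because $\kappa^2/\gamma_0\le k^{1/5}$.

\smallskip\noindent\textbf{The instance.} For $w=(w^+,w^-)\in\R^{2k}$, let
\[
Aw=\big(w^++w^-,\ B(w^+-w^-)\big),\qquad y=\big((2-\gamma_0)\one,\ y'\big).
\]
Then $\|A\|^2\le\kappa$. Let $N$ be the number of rows of $A$. Set $\lambda=1/(\kappa N)$, $X=A^\top/\sqrt\kappa$ and $l_i(t)=\frac12(t-y_i/\sqrt\kappa)^2$. Then $\|X\|^2\le1=\kappa\lambda N$ and
\[
P(w)/\lambda=\tfrac12\|Aw-y\|^2+\tfrac12\|w\|^2 .
\]
By the definition of $B$, one round answers a query.

\smallskip\noindent\textbf{The margin.} Let $w^\circ=\frac12(\one+s,\one-s)$. This is the indicator of a $k$-set $F$, from which $s_m$ can be read off. By~\eqref{resid},
\[
A^\top(y-Aw^\circ)=\big((1-\gamma_0)\one+\gamma_0s+\Delta,\ (1-\gamma_0)\one-\gamma_0s-\Delta\big).
\]
Up to the terms $\pm\Delta_j$, the entries equal $1$ on $F$ and $1-2\gamma_0$ off $F$. So $\|\HT_F(\nabla P(w^\circ))\|=\lambda\|\Delta\|$.

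Let $\bar w$ minimize $P$ over vectors supported in $F$. Strong convexity gives $\|\bar w-w^\circ\|\le\|\Delta\|\le\gamma_0/16$. Off $F$, each entry of $-\nabla P(\bar w)/\lambda$ is within $(1+\kappa)\|\Delta\|\le3\gamma_0/16$ of $1-2\gamma_0$. Thus $|\bar\epsilon-2\gamma_0|\le\gamma_0/4$ and $\gamma_0\le\gamma\le3\gamma_0$. By Lemma~\ref{lem:saddle}, $\bar w$ is the unique global minimizer.

Finally, $P(0)/\lambda\le3k+Kk\le2\kappa k$. So $e^\Lambda\le8k(\kappa/\gamma_0)^2\le k^2$.
\end{proof}

\begin{lemma}\label{lem:rounds}
There is a distribution $\mathbb P$ on admissible tuples under which every algorithm with at most $m-2$ rounds outputs $s_m$ with probability at most $1/k$.
\end{lemma}
\begin{proof}
\textbf{The distribution.} Let $\sigma$ be the uniform probability measure on the sphere of radius $\sqrt n$ in $\R^n$. For $s\in\{\pm1\}^n$, let $C_s$ be the cap centered at $s$ with angular radius $\vartheta=\arcsin(\varrho/\sqrt n)$. It lies in the ball of radius $\varrho$ about $s\cos\vartheta$, hence within $2\varrho$ of $s$. Put
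\[
\chi=2^{-n}\sum_s\frac{1_{C_s}}{\sigma(C_s)} .
\]
Let $\mathbb Q$ be the law under which the $O_i$ are independent and Haar distributed. Under $\mathbb Q$, the vectors $q_2,\dots,q_m$ are independent with law $\sigma$. So $d\mathbb P/d\mathbb Q=\prod_{i=2}^m\chi(q_i)$ defines a probability measure on admissible tuples. By conditioning on its random seed, we may assume that the algorithm is deterministic.

\smallskip\noindent\textbf{Revealing more than is asked.} At the start of round $t$, the matrices $O_2,\dots,O_t$ have been revealed. The indices $i\ge t+1$ are called \emph{hidden}. For hidden $i$ we keep known matrices $U_i$ with orthonormal columns, initially empty, such that $U_i=O_iU_{i-1}$ for $i\ge t+2$. The vector $\xi=U_i^\top q_i$ is then the same for all hidden $i$, and it is also known.

An \emph{extension} starts from a hidden index $i$ and a unit vector $g_i\perp U_i$ determined by the history. It first reveals, one at a time, the vectors $g_{t+1},\dots,g_m$ defined by $g_j=O_jg_{j-1}$ for $j\ge t+2$. It then reveals $\langle g_{t+1},O_{t+1}q_t\rangle$, which equals $\langle g_i,q_i\rangle$. The vectors are appended to the $U_j$, and the scalar to $\xi$.

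In round $t$, for each $i\ge t+2$, one extension brings the vector queried against $O_i$ into the range of $U_{i-1}$. Another brings the vector queried against $O_i^\top$ into the range of $U_i$. If a vector is already in the range, we extend in an arbitrary direction. At the end of the round we reveal $O_{t+1}$. All answers are now determined. Over $m-2$ rounds there are at most $R=2m^2\le n-2$ extensions, and index $m$ stays hidden.

Each disclosure is a function of one matrix $O_i$ and of the earlier history. So under $\mathbb Q$ the unrevealed matrices remain conditionally independent. Between extensions, everything disclosed about $O_i$, for hidden $i$, is unchanged when $O_i$ is multiplied on the left by an orthogonal matrix fixing the columns of $U_i$. Its conditional law therefore has the same invariance. Consequently, under $\mathbb Q$ and given the history, the hidden $q_i$ are independent and uniform on the spheres
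\[
\Sigma_i=\{q:\|q\|^2=n,\ U_i^\top q=\xi\}.
\]
Write $\sigma_i$ for the uniform law on $\Sigma_i$.

\smallskip\noindent\textbf{Comparing caps.} On a sphere of dimension $D$, a cap of angular radius $\vartheta'\le\pi/2$ has normalized measure $\int_0^{\vartheta'}\sin^{D-1}\big/\int_0^\pi\sin^{D-1}$. Taking the sine as the variable of integration shows that this lies between $\sin^D\vartheta'/(\pi D)$ and $\frac12\sin^D\vartheta'$.

Let $\mathcal A$ be the event that the current $\xi$ satisfies $\|\xi\|^2\le\sqrt n$. If $U_i$ has $j\le R$ columns, then $\Sigma_i$ has dimension $n-j-1$ and radius $\rho=(n-\|\xi\|^2)^{1/2}$. On $\mathcal A$, a ball of radius $\varrho$ meets $\Sigma_i$ in a cap of angular radius at most $\arcsin(\varrho/\rho)$. Hence, on $\mathcal A$,
\begin{equation}\label{caps}
\frac{\sigma_i(C_s)}{\sigma(C_s)}\le\frac{\pi n}2\Big(\frac{\sqrt n}\varrho\Big)^j\Big(1-\frac{\|\xi\|^2}n\Big)^{-n/2}\le Me^{\|\xi\|^2/2},\qquad M:=3n\Big(\frac{\sqrt n}\varrho\Big)^R.
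\end{equation}
The second step uses $-\ln(1-x)\le x+x^2$ on $[0,1/2]$. Moreover, $\sigma_i(C_s)=0$ unless $\|U_i^\top s-\xi\|\le2\varrho$.

Let $i$ be hidden, and let $S\subseteq\{\pm1\}^n$ be determined by the history. Conditional independence gives
\[
\mathbb P(\mathcal A,\ s_i\in S)=\mathbb E_{\mathbb Q}\Big[1_{\mathcal A}\prod_{j\ge2,\,j\ne i}\chi(q_j)\cdot2^{-n}\sum_{s\in S}\frac{\sigma_i(C_s)}{\sigma(C_s)}\Big].
\]
The product has $\mathbb Q$-mean one. With the supremum taken over histories in $\mathcal A$, \eqref{caps} yields
\begin{equation}\label{key}
\mathbb P(\mathcal A,\ s_i\in S)\le M\sup\ e^{\|\xi\|^2/2}\,2^{-n}\,\#\{s\in S:\|U_i^\top s-\xi\|\le2\varrho\}.
\end{equation}

\smallskip\noindent\textbf{Each extension reveals a small scalar.} Let $h^2=2\ln(12kMR)$. Just before an extension along $g_i$, apply~\eqref{key} with $S=\{s:|\langle g_i,s\rangle|>h\}$. The two vectors $\zeta=U_i\xi\pm hg_i$ have $\|\zeta\|^2=\|\xi\|^2+h^2$. Every $s$ counted in~\eqref{key} satisfies, for one of them,
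\[
\langle\zeta,s\rangle\ge\|\zeta\|^2-2\varrho\|\xi\|\ge\|\zeta\|^2-1 .
\]
For a uniform sign vector, $\mathbb E\,e^{\langle\zeta,s\rangle}\le e^{\|\zeta\|^2/2}$. So the fraction of sign vectors counted is at most $2e^{1-(\|\xi\|^2+h^2)/2}$. The factors involving $\xi$ cancel, and
\[
\mathbb P\big(\mathcal A,\ |\langle g_i,s_i\rangle|>h\big)\le6Me^{-h^2/2}=\frac1{2kR} .
\]
If $|\langle g_i,s_i\rangle|\le h$, the new entry of $\xi$ has magnitude at most $h+2\varrho\le2h$.

We have $\ln M=O(R\ln k)$ and $m=O(k^{1/20}\ln k)$. Thus $4Rh^2=O(k^{1/5}\ln^5k)$, which is at most $\sqrt n$ for large $k$. By induction and a union bound over the extensions, $\mathcal A$ holds at all times with probability at least $1-1/(2k)$.

Finally, apply~\eqref{key} after the last round, with $i=m$ and with $S$ consisting of the algorithm's output. The probability that $\mathcal A$ holds and the output is $s_m$ is at most $Me^{\sqrt n/2}2^{-n}\le1/(2k)$.
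\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a tuple from $\mathbb P$ and form the instance of Lemma~\ref{lem:instance}. Part~(a) holds by that lemma. An algorithm that finds $\supp(\bar w)$ with at most $m-2$ queries finds $s_m$ in at most $m-2$ rounds. By Lemma~\ref{lem:rounds}, it succeeds with probability at most $1/k$. Since $m-2\ge c_0\sqrt{\kappa/\gamma_0}\,\ln k$ for an absolute constant $c_0>0$, part~(b) follows.
\end{proof}

\end{document}
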